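# KERNEL DENSITY ESTIMATION AND FIRST ORDER COHERENCE AT SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

West (1991) left open whether kernel density estimates, though incoherent, approximate Bayesian predictive densities. The question is answered here in mean integrated square, for samples from any density on the line with a square integrable second derivative and a finite moment of some positive order. The kernel is a symmetric, square integrable density with finite variance. The window widths $h_n$ vary regularly, with $nh_n/\log n\to\infty$ and $nh_n^5$ bounded.

The mean squared distance from the kernel estimate to the predictive densities of the nearest exchangeable model is found to be $\{\Delta+o(1)\}/(nh_n)$, where $2\pi\Delta$ is the integral of the squared negative part of the kernel's characteristic function. One proper prior, not depending on the sample size, attains this distance at all such densities. Thus a kernel estimate is Bayesian up to an error negligible beside its own if, and only if, its kernel is positive definite. This includes the normal kernel with its asymptotically optimal window width. The prior is concentrated on irregular densities, and matching at the width $n^{-1/5}$ is shown to have an unavoidable cost in marginal likelihood.

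*Some key words:* Coherence; Exchangeability; Kernel density estimation; Positive definite kernels; Predictive distributions; Window width

## 1. GENERAL COMMENTS

For a Bayesian, a density estimate is a predictive density, and the estimates at different sample sizes must all come from one prior. West (1991) observed that kernel estimates fail this test. Under a power series assumption on the reciprocal of the characteristic function, he showed that marginalisation consistency alone forces a Laplacian kernel and a window width proportional to $n^{-1/2}$. The practically important question remained: are the kernel estimates in everyday use close to the predictive densities of some model?

Later work has mostly taken other routes. Dirichlet mixtures (Lo, 1984; Escobar and West, 1995) are coherent models built from kernels, but they give different estimates. Smoothing a Dirichlet posterior gives nearly the kernel estimate, but as the mean of a functional that changes with the window width, not as a predictive density (Hjort, 1996, §2.2). In regression, Silverman (1984) showed that smoothing splines, which are posterior means for priors tuned to the sample size, behave like one particular variable kernel smoother.

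Marginalisation consistency itself has become the basis of predictive inference without a prior (Berti, Pratelli and Rigo, 2004; Fong, Holmes and Walker, 2023). The closest results on West's question belong to this literature. Battiston and Cappello (2025), Hilbert (2026) and Hilbert et al. (2026) show that sequences generated by successive kernel estimates are asymptotically exchangeable. These results concern the limit of the simulated sequence. They do not supply an exchangeable model whose predictive density is near the kernel estimate.

Any two consistent estimates approach each other, so a useful approximation must have an error of smaller order than the error of estimation. It must reproduce both the bias and the random fluctuations of the kernel estimate. It is shown below that, for smooth sampling densities and the usual range of window widths, this is possible exactly when the characteristic function of the kernel is non-negative. For other kernels the least asymptotic distance is found. The same condition on the kernel was obtained by Cline (1988) for admissibility among kernel estimates.

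Two old ideas are used. The lower bound starts from the fact that the response of a posterior mean to a new observation is a posterior covariance. The construction uses densities that vanish on finely divided sets, as in the inconsistency example of Barron, Schervish and Wasserman (1999); see also Freedman (1963). Here such sets allow a fixed prior to read off the sample size and a rough pilot estimate, at almost no cost to the predictive density.

The approximation holds under sampling from each fixed smooth density. No uniformity over densities, or average over the prior, is asserted. The prior serves to prove existence and is not proposed for use.

## 2. THE DISTANCE FROM COHERENCE

Let $\|\cdot\|$ be the $L^2$ norm. Let $\mathcal F$ be the class of densities $f$ on the line with $\|f\|+\|f''\|<\infty$ and $\int|x|^\epsilon f<\infty$ for some $\epsilon>0$, which may depend on $f$. Such densities are bounded and Lipschitz, and vanish at infinity. The observations $X_1,X_2,\ldots$ are independent with density $f\in\mathcal F$ and distribution $F$. Expectation under this sampling is written $E$, and $P_n$ is the empirical distribution.

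The kernel $K$ is a symmetric, square integrable density with variance $v<\infty$ and characteristic function $\kappa$. With $K_h(x)=K(x/h)/h$, the kernel estimate is $\hat f_n=K_{h_n}*P_n$. The window widths are
$$h_n=H(f)\,b_n,$$
where $H$ is positive on $\mathcal F$ and continuous in the norm $\|f\|+\|f''\|$, and
$$nb_n/\log n\to\infty,\qquad nb_n^5=O(1),\qquad b_m/b_n\to1\ \text{ as } n\to\infty,\ m/n\to1. \tag{1}$$
A constant $H$ gives a prescribed sequence of widths. The choice $b_n=n^{-1/5}$, $H(f)^5=\|K\|^2/(v^2\|f''\|^2)$ gives the asymptotically optimal width (Silverman, 1986, §3.3).

Put $N=nh_n$. By Parseval's identity,
$$\|K_{h_n}*f-f-\tfrac12vh_n^2f''\|=o(h_n^2). \tag{2}$$
Since $h_n^4=O(1/N)$, the error $E\|\hat f_n-f\|^2$ has exact order $1/N$.

Let $m_1,m_2,\ldots$ be the joint densities of an infinite exchangeable sequence. Its predictive densities
$$p_n(x)=m_{n+1}(X_1,\ldots,X_n,x)/m_n(X_1,\ldots,X_n)$$
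will be called *coherent*. Whenever they are considered under $f$, it is understood that the denominators are almost surely positive. Write $\kappa_\pm=\max(\pm\kappa,0)$ and
$$\Delta=\frac1{2\pi}\int_{-\infty}^\infty\kappa_-(\omega)^2\,d\omega .$$

**Theorem 1.** *Let $K$ and $h_n$ be as above.*

*(i) For every coherent sequence and every $f\in\mathcal F$,*
$$\limsup_{n\to\infty}\ nh_n\,E\|p_n-\hat f_n\|^2\ \ge\ \Delta .$$

*(ii) There is a proper prior on densities, depending only on $K$, $H$ and $(b_n)$, whose predictive densities satisfy*
$$\lim_{n\to\infty}\ nh_n\,E\|p_n-\hat f_n\|^2=\Delta\qquad\text{for every } f\in\mathcal F .$$

Part (i) is proved in §3, and part (ii) in §§4 and 5. If $\kappa\ge0$, it follows that one prior gives
$$E\|p_n-\hat f_n\|^2\big/E\|\hat f_n-f\|^2\to0 \tag{3}$$
throughout $\mathcal F$. Otherwise no coherent sequence gives (3) at even one member of $\mathcal F$. The normal, triangular, logistic and Laplacian kernels are of the first kind. The rectangular, Epanechnikov and biweight kernels are of the second.

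**Corollary.** *Let $K$ be standard normal, $h_n$ the asymptotically optimal width, and $p_n$ as in (ii). Let $\hat h$ be any data based width with $\hat h/h_n\to1$ in probability under $f\in\mathcal F$. Then $n^{2/5}\|p_n-K_{\hat h}*P_n\|\to0$ in probability.*

**Proof.** If $|\lambda-1|\le\eta\le\frac12$, then $|\kappa(\lambda\omega)-\kappa(\omega)|\le C\eta\omega^2e^{-\omega^2/8}$. The empirical characteristic function has variance at most $1/n$. Parseval's identity therefore gives
$$E\sup_{|\lambda-1|\le\eta}\|K_{\lambda h_n}*P_n-\hat f_n\|^2\le C\eta^2(N^{-1}+h_n^4\|f''\|^2).$$
Apply (ii) and let $\eta\to0$. ◇

## 3. THE LOWER BOUND

**Proof of Theorem 1(i).** Suppose the upper limit is finite, so that $E\|p_n-f\|^2=O(1/N)$. It will be shown that the lower limit is then at least $\Delta$. Write $h=h_n$.

Let $J$ be a finite union of compact intervals on which $f>0$. Let $\phi\neq0$ be the fourth derivative of a smooth, even function of compact support, and put $\phi_y(x)=h^{-1}\phi\{(x-y)/h\}$. Then $\|\phi_0*f\|=o(h^2)=o(N^{-1/2})$. For large $n$, $f$ is bounded away from zero on the supports of the $\phi_y$, $y\in J$. For random quantities $Z_y$, write $\langle Z\rangle=\int_JE(Z_y)\,dy$.

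By de Finetti's theorem the model has a random distribution $G$. Let $E_n$, $\mathrm{var}_n$ and $\mathrm{cov}_n$ refer to its posterior after $n$ observations. Put
$$u_y=\int\phi_y\,d(G-F),\qquad S_y=\int\phi_y\,d(P_n-F).$$
Both $\langle S^2\rangle$ and $\langle(E_nu)^2\rangle$ are $O(1/N)$. The main step is to prove that
$$\liminf N\langle S\,E_nu\rangle\ge0. \tag{4}$$

Let $r(x)=p_{n-1}(x)/f(x)-1$. For a bounded functional $\xi$ of $G$, put $\partial\xi=E_n\xi-E_{n-1}\xi$. If $w$ is bounded and vanishes where $f$ does, Bayes' theorem gives
$$E[w(X_n)\{1+r(X_n)\}\partial\xi]=E\,\mathrm{cov}_{n-1}\Big(\xi,\int w\,dG\Big). \tag{5}$$
Here $w$ and $\xi$ may depend on the first $n-1$ observations. If $\xi$ does not, symmetry of the posterior in the observations gives
$$E\{\phi_y(X_n)\partial\xi\}=E(S_yE_n\xi)+(\phi_0*f)(y)\,E(\partial\xi). \tag{6}$$

Put $V_y=\int|\phi_y|\,(|p_n-f|+|p_{n-1}-f|)$. Then
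$$\langle|\phi_y(X_n)|\,r(X_n)^2\rangle=O(1/N),\qquad\langle|\phi_y(X_n)|\,V_y^2\rangle=O(1/N). \tag{7}$$
The first bound follows by integrating over $y$ and then $X_n$. In the second, the term in $p_{n-1}$ is handled by independence and Young's inequality. In the term in $p_n$, symmetry allows $|\phi_y(X_n)|$ to be replaced by $\int|\phi_y|\,dP_n$. By Bernstein's inequality this exceeds a suitable constant with probability at most $e^{-cN}$. That event may be ignored, by (1), because the integrand is $O(h^{-3})$.

Take $\xi=u_y$ and $w=\phi_y$. Since $|\partial u_y|\le V_y$, equations (5)–(7) give $\langle\mathrm{var}_{n-1}u\rangle=O(1/N)$. The same argument applies with $n+1$ observations and the same $h$. Hence
$$\langle E_{n-1}u^2\rangle+\langle E_nu^2\rangle=O(1/N). \tag{8}$$

Now fix $0<\eta<\frac12$, and let $\xi_y=\max\{-\eta^2,\min(u_y,\eta^2)\}$. Then $|u_y-\xi_y|\le u_y^2/\eta^2$. Also $|S_y|\le\eta^3$, except with probability exponentially small in $N$. Thus (6) and (8) give
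$$\langle S\,E_nu\rangle=\langle\phi_y(X_n)\partial\xi_y\rangle+O(\eta/N)+o(1/N),$$
where the constant in $O(\cdot)$, here and below, is free of $\eta$. Set $w=-\phi_y\,r(1+r)^{-1}1_{\{|r|\le\eta\}}$, so that
$$\phi_y=\phi_y(1+r)+w(1+r)-\phi_y\,r1_{\{|r|>\eta\}}.$$
Consider the contributions of these three terms to $\langle\phi_y(X_n)\partial\xi_y\rangle$.

By (5), the first is $\langle\mathrm{cov}_{n-1}(\xi,u)\rangle$. This is non-negative because $\xi$ is a non-decreasing function of $u$.

For the second, note that $|w|\le2\eta|\phi_y|$. By (5) and (7),
$$\Big\langle\mathrm{var}_{n-1}\int w\,dG\Big\rangle\le2\eta\langle|\phi_y(X_n)r(X_n)|V_y\rangle=O(\eta/N).$$
So (5), (8) and the Cauchy–Schwarz inequality bound this contribution by $O(\eta^{1/2}/N)$.

The third is $O(\eta/N)$ by (7), since $|\partial\xi_y|\le2\eta^2$. Letting $\eta\to0$ proves (4).

Finally let $T=\phi_0*(1_JS)$, and let $\hat\phi$ be the Fourier transform of $\phi$. Direct calculation of covariances gives
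$$N\langle S\cdot\phi_0*(\hat f_n-f)\rangle\to\frac{F(J)}{2\pi}\int\hat\phi^2\kappa,\qquad\limsup N\,E\|T\|^2\le\frac{F(J)}{2\pi}\int\hat\phi^4 .$$
Moreover,
$$E\int(p_n-\hat f_n)T=\langle S\,E_nu\rangle-\langle S\cdot\phi_0*(\hat f_n-f)\rangle .$$
Therefore (4) implies
$$\liminf\,(N\,E\|p_n-\hat f_n\|^2)^{1/2}\ \ge\ F(J)^{1/2}\,\frac{-\int\hat\phi^2\kappa}{(2\pi\int\hat\phi^4)^{1/2}} .$$
If $\Delta>0$, let $\hat\phi\to\kappa_-^{1/2}$ in $L^4$ and $F(J)\to1$. Such $\phi$ exist. Indeed, $\kappa_-^{1/2}$ can be approximated by smooth even functions with compact support away from zero. Each is the transform of the fourth derivative of a Schwartz function, and that function can be cut off smoothly. ◇

## 4. CONSTRUCTION OF THE PRIOR

The prior is a countable mixture of models. Each is designed for one sample size and one pilot histogram, and is assembled from parametric models on small blocks. Two lemmas describe the blocks. Integral kernels on an interval are extended by zero outside it.

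**Lemma 1.** *For each $k\ge1$ there are an integer $L=L_k\ge k$ and a symmetric operator $A$ on $L^2(0,L)$, with $0\le A\le1$ and a finite dimensional range of continuous functions, such that*
$$\|\psi-A\psi\|^2\le C\min_c\int_0^L(\psi''-c)^2, \tag{9}$$
*with $C$ free of $k$, and*
$$\frac1L\int_0^L\|A(\cdot,y)-K(\cdot-y)\|^2\,dy\to\Delta\qquad(k\to\infty). \tag{10}$$

**Proof.** The minimum in (9) is a closed quadratic form on the functions with two square integrable derivatives. Let $\Lambda$ be its self-adjoint operator. Let $\Lambda_0$ be the operator of its restriction to functions with $\psi(0)=\psi(L)$ and $\psi'(0)=\psi'(L)$. Both have compact resolvents.

The restricted form is $\int\psi''^2$, so $\Lambda_0$ has trigonometric eigenfunctions and eigenvalues $(2\pi j/L)^4$. The restriction has codimension two, so $(1+\Lambda)^{-1}-(1+\Lambda_0)^{-1}$ has rank at most two.

Let $a=\kappa_+\chi$, where $0\le\chi\le1$ is even and continuous, equals one on $[-k,k]$ and vanishes outside $[-2k,2k]$. Put $A=a(\Lambda^{1/4})$ and $A_0=a(\Lambda_0^{1/4})$. Since $0\le1-a(\omega)\le\max(v,1)\omega^2$, the spectral theorem gives (9).

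Fix $k$ and let $L\to\infty$. Both $A$ and $A_0$ have rank $O(L)$. Approximation by polynomials in the resolvents shows that, for each $\eta>0$, $A-A_0$ is within $\eta$ in norm of an operator whose rank is bounded in $L$. All but boundedly many of its singular values are thus at most $\eta$. Hence its squared Hilbert–Schmidt norm is $o(L)$.

Let $K^a$ have Fourier transform $a$. The kernel of $A_0$ is
$$L^{-1}\sum_ja(2\pi j/L)e^{2\pi ij(x-y)/L}.$$
By Riemann sums, this converges to $K^a(x-y)$ locally uniformly in $x-y$, and its squared norm over a period tends to $\|K^a\|^2$. The left side of (10) therefore tends to $\|K^a-K\|^2$ as $L\to\infty$. This in turn tends to $\Delta$ as $k\to\infty$, so it suffices to take $L_k$ large enough. ◇

Let $e$ be a finite vector of continuous orthonormal functions on $[0,1]$, each orthogonal to the constants. Put $g_\theta=1+\theta^Te$. Let $\Theta$ be the largest closed ball about zero on which $|\theta^Te|\le\frac12$ everywhere. Give $\theta$ the prior density proportional to $\exp(-\frac12\theta^TD\theta)$ on $\Theta$, where $D$ is diagonal and non-negative.

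**Lemma 2.** *Let $\hat\theta$ be the posterior mean, and $\bar e$ the sample mean of $e$, for a sample of size $n\ge1$ from any square integrable density $\psi$ on $[0,1]$. Suppose that $\theta_0\in\Theta$ and $D\theta_0=0$, and put $\beta=\|\psi-g_{\theta_0}\|$. Then*
$$E|\hat\theta-(1+D/n)^{-1}\bar e|^2\le C(n^{-1}+\beta^2)\min(1,\ n^{-1}+\beta^2+|\theta_0|^2),$$
*where $C$ depends only on $e$.*

**Proof.** The left side is bounded, so $\beta$ may be supposed small. Let $\Gamma$ and $Z$ be the sample means of $ee^T$ and $e/g_{\theta_0}$. Then $\Gamma\ge\frac14$ outside an event of probability $O(n^{-2})$, which may be ignored. Since $|EZ|\le C\beta$, the quantity $\lambda=n^{-1/2}+|Z|$ satisfies $E\lambda^4\le C(n^{-1}+\beta^2)^2$.

The negative log posterior $V$ has Hessian at least $n/9$, and $\nabla V(\theta_0)=-nZ$. Its minimiser $\theta_*$ over $\Theta$ is thus within $9|Z|$ of $\theta_0$. By the divergence theorem, the posterior mean of $(\theta-\theta_*)^T\nabla V$ is at most the dimension of $\theta$. Consequently the posterior mean of $|\theta-\theta_0|^2$ is at most $C\lambda^2$.

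Also $E|\bar e-\theta_0|^2\le C(n^{-1}+\beta^2)$ and $(1+D/n)^{-1}\theta_0=\theta_0$. This proves the bound with the minimum replaced by one, which suffices unless $\theta_0\in\Theta/4$.

In that case write
$$(n+D)^{-1}\nabla V(\theta)=\theta-\theta_0-(1+D/n)^{-1}Z+R(\theta), \tag{11}$$
where
$$|R(\theta)|\le C(|\Gamma-1|+|\theta_0|+|\theta-\theta_0|)\,|\theta-\theta_0|.$$
Both sides of (11) are bounded, uniformly in $D$. Let $\zeta$ be smooth, equal to one on $\Theta/2$ and zero on the boundary of $\Theta$. The posterior means of $\zeta\nabla V$ and $\nabla\zeta$ agree, and $|1-\zeta|\le C|\theta-\theta_0|^2$. So the left side of (11) has posterior mean $O(\lambda^2)$, and
$$|\hat\theta-\theta_0-(1+D/n)^{-1}Z|\le C\lambda(\lambda+|\Gamma-1|+|\theta_0|).$$
The proof is completed by the elementary bounds
$$E|\Gamma-1|^4\le C(n^{-1}+\beta^2+|\theta_0|^2)^2,\qquad E|\bar e-\theta_0-Z|^2\le C|\theta_0|^2(n^{-1}+\beta^2).\qquad ◇$$

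*Stages and pilots.* The models are arranged in stages $r\ge r_0$, with $r_0$ large. Stage $r$ has integer parameters
$$q=\lceil\sqrt r\,\rceil,\qquad t=\lceil e^{\sqrt r}\rceil,\qquad k=k_r,$$
where $3\le k\le q^{1/4}$ and $k_r$ increases to infinity at a slow rate fixed in §5. The number $t$ is the sample size for which the stage is designed.

Divide $W=[-k,k)$ into $2k^2$ *cells* $I$ of length $1/k$. A *pilot* is a vector $(z_I)$ of positive multiples of $1/q$ with sum one. The stage has one model for each pilot, and so at most $2^q$ models. Let $z$ be the histogram equal to $kz_I$ on $I$ and zero outside $W$. Let $\tilde z$ be its convolution with the centred normal density of standard deviation $\sigma=1/\log k$.

*The base model.* Let $\ell$ be the integer power of two in $[b_t,2b_t)$, and put $L=L_k$. Let $h$ be the least multiple of $\ell/L$ that is at least $H(\tilde z)b_t$. The intervals $[jLh,(j+1)Lh)$ throughout which $z\ge k^{-1/2}$ are the *long blocks*. The intervals $[j\ell,(j+1)\ell)$ that meet $[-e^t,e^t]$ and lie in no long block are the *short blocks*. Let $\Omega$ be the union of all the blocks.

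A base density is $g=\sum_Bw_Bg_B$. The weights have the Dirichlet distribution with parameters
$$\alpha_B=t\gamma\int_B\tilde z,\qquad\gamma=vh^2/\sigma^2 .$$
Independently for each block, $g_B$ is the density $g_\theta$ of Lemma 2, transferred affinely to $B$, with the following choices.

- On a short block, $e(x)=\sqrt3(2x-1)$ and $D=0$.
- On a long block, $1,e_1,e_2,\ldots$ are orthonormal eigenfunctions spanning the range of $A$, rescaled to $[0,1]$. If $a_j>0$ is the eigenvalue of $e_j$, then $D=\nu_B\,\mathrm{diag}(a_j^{-1}-1)$, where $\nu_B=t\int_Bz$.

By (9), linear functions have eigenvalue one, and so are not penalised by $D$. The base densities of a model form a convex set, compact in the supremum norm.

*The holes.* Let $U_1,U_2,\ldots$ be Borel functions of period one that are independent and uniform under Lebesgue measure on $[0,1)$. Put $M=\lceil\exp(q^4)\rceil$ and $\rho_I=q^4/(tz_I)\le q^5/t$. The *holes* of cell $I$ are the sets
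$$\{x\in I:U_j(x/\delta)<\rho_I\}\qquad(j=1,\ldots,M).$$
Choose one hole in each cell, uniformly and independently of everything else.

Let $O$ be a dense open subset of the line. Define $u$ to be zero on $O$ and on the chosen holes, $(1-\rho_I)^{-1}$ on the rest of $I$, and one elsewhere. The random density of the model is $gu/\int gu$.

Take $\delta$ and the measure of $O$ below $e^{-t}$, with $1/(k\delta)$ an integer. Take them so small that, for all base densities $g$ and all choices of holes,
$$\Big|\int gu-1\Big|\le e^{-t},\qquad\|g(u-1)\|^2\le2q^5t^{-1}\|g\|^2+e^{-t}. \tag{12}$$
This is possible by compactness, because rapidly oscillating periodic functions converge weakly to their means. Every density of the model is bounded by $6/b_t\le t$.

A model *survives* a sample if its marginal density there is positive. This happens exactly when the sample lies in $\Omega\setminus O$ and every cell has a hole containing no observation.

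*The weights.* List the models in order of stage, writing $t_i$ for the value of $t$ in model $i$. For samples of size at most $2t_i$, the positive values of its marginal density are bounded below by some $\mu_i\in(0,1]$, since it has finitely many blocks and holes. Choose prior probabilities $\pi_j>0$ recursively, and then normalise them, so that
$$\pi_j\,t_j^{2t_i+1}\le2^{-j}e^{-t_i}\pi_i\mu_i\qquad(i<j).$$
This completes the prior. If model $i$ survives and $n\le2t_i$, the posterior probabilities satisfy
$$\sum_{j>i}t_j\,\mathrm{pr}(j\mid X_1,\ldots,X_n)\le e^{-t_i}. \tag{13}$$

## 5. THE PREDICTIVE DENSITIES OF THE PRIOR

Fix $f\in\mathcal F$. Call a model a *candidate* at sample size $n$ if
$$n/2\le t\le3n,\qquad\sum_I|tz_I-nF(I)|\le C_0k^2n/q, \tag{14}$$
where $C_0$ is a sufficiently large absolute constant. The set of candidates is not random.

**Lemma 3.** *Almost surely some model survives. The first survivor is a candidate, except with probability smaller than every power of $1/n$. Also $E(\sup_xp_n)^2=O(n^2)$.*

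**Proof.** Consider first the models with $t<n/2$. Each hole in cell $I$ has probability at least $\rho_I\{F(I)-\|f'\|_\infty\delta/k\}$. Beyond a stage depending only on $f$, the terms in braces sum to at least $0.8$. Then in some cell every hole has probability at least $0.8\rho_Iz_I=0.8q^4/t$. The model survives with probability at most
$$M\exp(-0.8q^4n/t)\le2\exp(-0.3q^4n/t)\le2\exp(-c\log^4n).$$
Each of the finitely many earlier models survives with exponentially small probability, since $F(O)>0$. The number of models with $t\le3n$ is at most a power of $n$. So, with the required probability, no model with $t<n/2$ survives.

For a model with $t\ge n/2$, replace $f$ in $W$ by its averages over the intervals $[j\delta,(j+1)\delta)$. This changes the law of the sample by $O(tke^{-t})$ in total variation. Given the cell counts $N_I$, the holes of $I$ are now empty independently, each with probability $(1-\rho_I)^{N_I}$.

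If $nF(I)>(1+1/q)tz_I$ for some $I$, the model survives with probability at most $M\exp(-q^4-q^3)\le2\exp(-q^3)$. We may thus suppose that all survivors with $t\le3n$ satisfy
$$nF(I)\le(1+1/q)tz_I\qquad\text{for all } I. \tag{15}$$

Conversely, call the model *generous* if $tz_I\ge(1+1/q)nF(I)$ for all $I$. Then $N_I\le\{1-1/(3q)\}tz_I$, except with probability at most $\exp(-ct/q^3)$. For such a count, each hole is empty with probability at least $\exp(-q^4+q^3/4)$. The chance that none is empty is at most $\exp(-e^{q^3/4})$. The sample leaves $\Omega\setminus O$ with probability exponentially small in $t$, by the moment condition and the boundedness of $f$. So a generous model survives, except with probability smaller than every power of $1/t$.

Rounding upwards shows that a stage contains a generous model whenever
$$(1+1/q)nF(W)/t+2k^2/q\le1. \tag{16}$$
This holds for $t\ge2n$. Hence the least value $t^*\ge2n$ belonging to a survivor is almost surely finite, and $E(t^{*2})=O(n^2)$. By (13), $\sup p_n\le t^*+1$.

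With the required probability, then, the first survivor has $t\le3n$ and satisfies (15). In particular $t\ge0.8n$, so the preceding stage has $t\ge n/2$, and we may suppose that it violates (16). Successive values of $t$ have ratio $1+O(1/q)$. The first survivor therefore has $t\le nF(W)+Ck^2n/q$, with $C$ absolute. Together with (15), this gives (14). ◇

The growth of $k_r$ can now be fixed. Put $\varepsilon_n=b_n+1/(nb_n)$. Below, $C_k$ denotes constants depending only on $K$ and $k$; examples are $L_k$, $\sigma^{-2}$ and the constant of Lemma 2 for long blocks. Finitely many such sequences occur. Let $k_r$ increase so slowly that, for large $n$, $k$ takes at most two values over the stages with $n/2\le t\le3n$, and each of these constants is at most $\log(1/\varepsilon_n)$ there. Any fixed product of them, multiplied by a positive power of $\varepsilon_n$, then tends to zero. This choice does not involve $f$, although the constants implied by $O(\cdot)$ may.

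Successive values of $t$ differ by an amount of exact order $t/q$. So (14) leaves $O(k^2)$ choices of stage and $O(k^2)$ choices of each $z_I$, with absolute constants. There are therefore at most $C_k$ candidates for each value of $k$.

For a given model, let $N_B$ be the count in block $B$, let $\hat g_B$ be the posterior mean of $g_B$ in the base model, and let $\alpha=\sum\alpha_B$. Define
$$p^\circ=\sum_B\frac{N_B+\alpha_B}{n+\alpha}\,\hat g_B .$$
When the sample lies in $\Omega$, this is the predictive density of the base model.

**Lemma 4.** *With the maximum taken over candidates,*
$$E\max\|p^\circ-\hat f_n\|^2\le\{\Delta+o(1)\}/N .$$

**Proof.** All estimates are uniform over candidates. Call a term *negligible* if the expected maximum of its squared norm is $o(1/N)$. In view of the number of candidates, it suffices that its expected squared norm be $O(C_k\varepsilon_n/N)$ for each one.

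*The pilot.* By (14), $|(t/n)z-f|=O(1/k)$ on $W$. The moment condition then shows that $|t/n-1|$ and $\|z-f\|$ are $O(k^{-c})$ for some $c>0$. Hence $\sigma^{-2}\|z-f\|\to0$, and so
$$\|\tilde z-f\|+\|\tilde z''-f''\|\to0,\qquad\|\sigma^{-2}(\tilde z-f)-\tfrac12f''\|\to0,\qquad h/h_n\to1. \tag{17}$$

Put $n_B=nF(B)$. On long blocks, $f\ge\frac12k^{-1/2}$ and $1/n_B=O(\varepsilon_n)$. Both $x_B=\nu_B/n_B$ and $\sup_Bf/\inf_Bf$ tend to one there.

Since $\sup|z-f|\to0$ and $Lh\to0$, there is a sequence $\tau_n\to0$ for which $S_n=\{f\le\tau_n\}$ contains the complement of $\Omega$ and every point within $\ell$ of a short block. As $f''=0$ almost everywhere on $\{f=0\}$,
$$F(S_n)\to0,\qquad\int_{S_n}f''^2\to0. \tag{18}$$

Let $T$ be the following block diagonal operator. It is zero outside $\Omega$. On a short block it is the projection onto linear functions. On a long block it is $A$, rescaled to the block, with each eigenvalue $a_j$ replaced by $a_j/\{a_j+x_B(1-a_j)\}$. Write $p^\circ=TP_n+R_1+R_2$, where
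$$R_1=\sum_B\frac{N_B}n\hat g_B-TP_n,\qquad R_2=\sum_B\Big(\frac{N_B+\alpha_B}{n+\alpha}-\frac{N_B}n\Big)\hat g_B .$$

*The term $R_1$ is negligible.* Its squared norm on $B$ is
$$\frac{N_B^2}{n^2|B|}\,|\hat\theta-(1+D/n_B)^{-1}\bar e|^2. \tag{19}$$
Apply Lemma 2 conditionally on $N_B$, with $\psi$ the conditional density on $B$, rescaled to $[0,1]$.

On a long block, let $g_{\theta_0}$ be the projection of $\psi$ onto linear functions. Then $D\theta_0=0$ and $\beta+|\theta_0|=O(C_kh)$, so that $\theta_0\in\Theta$ for large $n$. Also
$$F(B)^2\beta^2/|B|\le|B|^4\int_Bf''^2 .$$
Replacing $D/N_B$ by $D/n_B$ changes the linear approximation in Lemma 2 by at most $|\bar e-\theta_0|\,|N_B-n_B|/n_B$. Binomial moments now bound the expectation of (19) by
$$O(C_k\varepsilon_n)\,\frac{n_B+n_B^2\beta^2}{n^2|B|}.$$
The sum over long blocks is $O(C_k\varepsilon_n/N)$.

For a short block with centre $x_0$, let $B^*=[x_0-\ell,x_0+\ell]$. The chord of $f$ over $B^*$ is non-negative. On $B$ it is therefore a multiple of the transferred density $g_{\theta_0}$ for some $\theta_0\in\Theta$. The error bound for linear interpolation gives
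$$F(B)^2\beta^2/\ell\le C\ell^4\int_{B^*}f''^2 .$$
In Lemma 2, $\beta$ may be replaced by $\min(\beta,1)$. Hence (19) has expectation at most
$$C\Big\{\frac{F(B)}{n\ell}+\ell^4\int_{B^*}f''^2\Big\},$$
with $C$ absolute. On a short block, (19) does not otherwise depend on the model, and $\ell$ takes at most two values among candidates. The maximum over candidates is thus bounded by the sum over all grid intervals of these two lengths with $B^*\subset S_n$. By (18), that sum has expectation $o(1/N)$.

*The term $R_2$ supplies the bias.* The coefficient of $\hat g_B$ in $R_2$ is
$$\int_Bd-\frac\alpha{n+\alpha}\Big\{\frac{N_B}n-F(B)\Big\},\qquad d=\frac{t\gamma\tilde z-\alpha f}{n+\alpha}.$$
The second part contributes expected squared norm $O(\gamma^2/N)$, and is negligible. The mass of $\tilde z$ outside $\Omega$ is exponentially small, so (17) gives
$$\|d-\tfrac12vh_n^2f''\|=o(h_n^2).$$

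In $\sum_B(\int_Bd)\hat g_B$, replace $\hat g_B$ by the uniform density on $B$. On short blocks the squared error is at most $C\int_{S_n}d^2=o(h_n^4)$. On long blocks it is at most $\sum_B|\hat\theta|^2\int_Bd^2$, and $E|\hat\theta|^2=O(C_k\varepsilon_n)$ by Lemma 2. Both errors are negligible. The block averages of $f''$ converge to $f''$ in $L^2$, since the block lengths tend to zero. By (2), $R_2-(K_{h_n}*f-f)$ is negligible.

*The term $Tf-f$ is negligible.* On long blocks, the eigenvalues of $1-T$ are at most twice those of $1-A$. Let $c_B$ be the average of $f''$ over $B$. By (9) and (18),
$$\|Tf-f\|^2\le Ch^4\sum_{B\text{ long}}\int_B(f''-c_B)^2+C\ell^4\int_{S_n}f''^2+\int_{\Omega^c}f^2=o(1/N).$$

*The remaining term.* Up to negligible terms, $p^\circ-\hat f_n$ is now $Y=Q(P_n-F)$, where $Q$ has kernel $T(x,y)-K_{h_n}(x-y)$. We have
$$E\|Y\|^2\le\frac1n\int\|Q(\cdot,y)\|^2f(y)\,dy .$$
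Outside the long blocks $\|Q(\cdot,y)\|^2=O(1/h_n)$, and by (18) this region contributes $o(1/N)$.

On a long block, the average of $\|Q(\cdot,y)\|^2$ is $\{\Delta+o(1)\}/h_n$ by (10). Here one uses three facts: the eigenvalues have changed by factors $1+o(1)$; $\sum a_j^2=O(L)$, again by (10); and $\|K_h-K_{h_n}\|^2=o(1/h_n)$. Since $\sup_Bf/\inf_Bf\to1$,
$$E\|Y\|^2\le\{\Delta+o(1)\}/N .$$

It remains to insert the maximum. Write $Y=n^{-1}\sum\xi_i$, where $\xi_i=Q(\cdot,X_i)-Qf$. Then $\|\xi_i\|^2=O(C_k/h_n)$. Since $Q$ has operator norm at most two,
$$E\Big(\int\xi_1\xi_2\Big)^2\le4\|f\|_\infty E\|\xi_1\|^2=O(1/h_n).$$
Therefore
$$\mathrm{var}\,\|Y\|^2\le n^{-3}E\|\xi_1\|^4+2n^{-2}E\Big(\int\xi_1\xi_2\Big)^2=O(C_k\varepsilon_n/N^2).$$
The expected maximum of $\|Y\|^2$ exceeds the largest expectation by at most the square root of the sum of these variances. That is $o(1/N)$. ◇

**Proof of Theorem 1(ii).** Suppose that the first survivor is a candidate. By (13), $p_n$ differs from the predictive density of that model by an exponentially small amount in $L^2$.

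If the normalising integral $\int gu$ were one, the likelihood would factorise, and $g$ and $u$ would be independent in the posterior. By (12), the model's predictive density is therefore
$$p^\circ\,\bar u\,\{1+O(ne^{-t})\},$$
where $\bar u$ is an average of the possible functions $u$. Since $p^\circ$ is itself a base density, (12) also gives
$$\|p^\circ(\bar u-1)\|^2\le2q^5t^{-1}\|p^\circ\|^2+e^{-t}.$$
Here $q^5/t=O(n^{-1}\log^5n)=o(1/N)$. By Lemma 4, this event contributes at most $\{\Delta+o(1)\}/N$ to $E\|p_n-\hat f_n\|^2$.

On the complementary event, use $\|p_n\|^2\le\sup p_n$ and $\|\hat f_n\|^2\le\|K\|^2/h_n$. Lemma 3 and the Cauchy–Schwarz inequality show that its contribution is $o(1/N)$.

So the upper limit is at most $\Delta$. As it is finite, §3 shows that the lower limit is at least $\Delta$. ◇

## 6. THE COST IN MARGINAL LIKELIHOOD

The model just constructed is occasionally very surprised, when an observation removes its first survivor. At the width $n^{-1/5}$ some such cost is unavoidable. The cumulative logarithmic loss of a model under $f$ is
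$$R_n=E\log\Big\{\prod_{i=1}^nf(X_i)\Big/m_n(X_1,\ldots,X_n)\Big\}.$$
Predictive Kullback–Leibler risks of order $n^{-4/5}$ would accumulate only to order $n^{1/5}$. Reproducing the bias of the kernel estimate costs much more.

Let $f_0,f_1\in\mathcal F$ differ only on a compact interval where both are positive, and suppose that $\int(f_1-f_0)f_0''/f_0\ne0$. Put $f_s=(1-s)f_0+sf_1$, and write $R_n(s)$ for the loss under $f_s$.

**Theorem 2.** *Let $b_n=n^{-1/5}$. If a coherent sequence satisfies (3) under every $f_s$, $0\le s\le1$, then*
$$\limsup_{n\to\infty}n^{-3/5}R_n(s)>0\qquad\text{for some } s .$$

**Proof.** Suppose instead that $R_n(s)=o(n^{3/5})$ for all $s$. As $R_n$ is non-decreasing in $n$, it is always finite. Members of $\mathcal F$ have finite entropy, so $\log m_n$ is integrable, and its expectation is a polynomial in $s$. Differentiation, with symmetry and $\int(f_1-f_0)=0$, gives
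$$\frac{R_{n+1}'(s)}{n+1}=-E\int(f_1-f_0)\log\frac{p_n}{f_s}.$$
The function $p_n/f_s-1-\log(p_n/f_s)$ is non-negative, and its expected integral against $f_s$ is at most $R_{n+1}(s)-R_n(s)$. The functions $\psi_s=(f_1-f_0)/f_s$ are uniformly bounded and have a common compact support. Hence
$$\frac{R_{n+1}'(s)}{n+1}=-E\int\psi_s(p_n-f_s)+O\{R_{n+1}(s)-R_n(s)\}. \tag{20}$$

The continuous function $J(s)=\frac12vH(f_s)^2\int\psi_sf_s''$ has constant sign and is bounded away from zero on some interval $[0,s_0]$. Fix $\eta>0$. For each $n_0$, consider the set of $s\in[0,s_0]$ such that
$$R_n(s)\le\eta n^{3/5},\qquad E\|p_n-\hat f_n\|^2\le\eta^2n^{-4/5}\qquad(n\ge n_0).$$
These sets are closed, by continuity and Fatou's lemma, and they cover $[0,s_0]$. By Baire's theorem, one of them contains an interval $[s_1,s_2]$ of positive length. Uniformly on this interval, (2) gives
$$E\int\psi_s(p_n-f_s)=n^{-2/5}\{J(s)+O(\eta)+o(1)\}.$$

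Sum (20) over $m\le n<2m$, and integrate over $[s_1,s_2]$. The left side is $o(m^{3/5})$. For large $m$, the right side has absolute value at least $(s_2-s_1)(c-C\eta)m^{3/5}$, where $c>0$ and $C$ do not depend on $\eta$. For small $\eta$ this is a contradiction. ◇

West hoped that a model behind the kernel estimate would also supply a likelihood. Theorem 1 shows that, to first order and at smooth densities, such a model exists exactly for the positive definite kernels. Theorem 2 shows that, at the usual width, agreement of its predictive densities with the kernel estimate does not bring with it an efficient marginal likelihood.
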